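\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage, amsmath, amssymb, mathtools, bbm, amsthm, natbib, hyperref, enumerate}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cal}{\mathrm{Cal}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Online Multicalibration at the Scale of Every Subsequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecaster must be calibrated on each of $M$ intersecting subsequences of an adversarial sequence of length $T$. Known algorithms give every subsequence calibration error $\tilde O(T^{2/3})$, which says nothing about short subsequences. We ask whether each subsequence $S$ can instead be given error $\tilde O(|S|^{2/3})$, as it could be if it were alone. For regret and for conditional bias, this kind of adaptivity costs only a factor logarithmic in $M$. We show that for calibration the cost is polynomial, and we find its exponent. An efficient algorithm guarantees error $\tilde O(M^{1/9}|S|^{2/3})$ on every subsequence, with no dependence on $T$, and the factor $M^{1/9}$ is necessary up to logarithms. More generally, for every $\beta\in(0,1/3]$ the best possible coefficient of $|S|^{1-\beta}$ is $\tilde\Theta(M^{\beta^2})$. Time intervals escape this lower bound: for every fixed $\kappa>0$, one forecaster has error $\tilde O(|I|^{2/3+\kappa})$ on all intervals $I$ simultaneously.
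\end{abstract}

\section{Introduction} \label{sec:introduction}

In sequential calibration, a forecaster announces a prediction $p_t\in[0,1]$ on each round $t\in\{1,\ldots,T\}$ and then sees an adversarially chosen outcome $y_t\in[0,1]$. Its calibration error on a set of rounds $S$ is
$$\Cal(S)=\sum_{v}\Big|\sum_{t\in S}\1[p_t=v]\,(y_t-v)\Big|,$$
where $v$ ranges over the predicted values. A randomized forecaster can keep the expected error on the whole sequence at $O(T^{2/3})$ \citep{FV98}. Up to a constant, calibration error bounds the swap regret of every decision maker with bounded utilities who best responds to the predictions, however many actions they have \citep{KLST23}.

\emph{Multicalibration} \citep{HKRR18,GJNPR22} asks for calibration on every member of a collection $\cS$ of $M$ intersecting subsequences, such as the rounds belonging to different demographic groups. The worst-case rate for this problem is known:
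$$\max_{S\in\cS}\Cal(S)=\tilde\Theta(T^{2/3}),$$
with logarithmic dependence on $M$ \citep{NRRX23,CLNR26}. But small groups are a main reason to want multicalibration, and $T^{2/3}$ may exceed their entire length. The natural goal is
\begin{equation}\label{eq:goal}
\Cal(S)\le \tilde O(|S|^{2/3})\qquad\text{simultaneously for every }S\in\cS.
\end{equation}
The analogous goal has been met for regret \citep{BM07,LS15,BL20}, for conditional bias \citep{NRRX23}, and for the swap regret of a given set of constrained decision makers \citep{BLR25a}. In each case the bound scales as $\sqrt{|S|}$, and $M$ appears only in a logarithm.

Those results leave \eqref{eq:goal} open. Calibration conditions on the predicted value, so the forecaster must decide how many different values to use. With $m$ equally spaced values, the conditional bias guarantees give
$$\Cal(S)\le\tilde O\Big(\frac{|S|}{m}+\sqrt{m|S|}\Big).$$
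The first term comes from rounding and the second from noise. Subsequence $S$ would like $m\approx|S|^{1/3}$, and a round that lies in both a long and a short subsequence cannot satisfy both. The usual choice $m=T^{1/3}$ gives $\tilde O(T^{1/6}\sqrt{|S|})$, which is vacuous when $|S|\le T^{1/3}$. Running a separate forecaster for each pattern of memberships removes $T$, but gives $\tilde O(2^{M/3}|S|^{2/3})$. To our knowledge these are the best bounds that follow from earlier work, and no lower bound excluded \eqref{eq:goal}.

We settle the question with an idea that \citet{BLR25a} developed for long-term constraints. In their setting each subsequence keeps its own set of candidate actions, and an action that suits one subsequence can impose a cost on another. They attribute every round to one \emph{responsible} subsequence, and they bound the cost borne by $S$ by summing over the subsequences responsible for its rounds. This accounting is valid for arbitrary predictions. The predictions are then made unbiased conditional on the subsequence and on the action chosen from the changing candidate set. We use the same division of labor, with grids of prediction values as the candidate sets and rounding error as the cost.

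\subsection{Our Results in More Detail}

\paragraph{Choosing Grids via Attribution}
Each subsequence proposes a grid that becomes finer as the subsequence grows. On each round we make the active subsequence that has been seen least often responsible, and we use its grid. A subsequence ages whenever it is responsible, so it cannot impose a coarse grid on the others for long (Theorem \ref{thm:rounding}). Combining this rule with conditionally unbiased predictions gives, for any chosen $\beta\in(0,1/3]$ and with probability at least $1-\delta$,
$$\Cal(S)\le 75\,M^{\beta^2}\,|S|^{1-\beta}\,\ln^{\beta}\!\big(12M|S|^2/\delta\big)\qquad\text{for every nonempty }S\in\cS$$
(Theorem \ref{thm:upper}). At $\beta=1/3$ this is $\tilde O(M^{1/9}|S|^{2/3})$. The algorithm needs neither $T$ nor the lengths $|S|$, and the bound holds at all times against an adaptive adversary.

\paragraph{A Matching Lower Bound}
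For every $\beta\in(0,1/3]$, the coefficient of $|S|^{1-\beta}$ must be $\Omega(M^{\beta^2}/\log M)$ (Theorem \ref{thm:lower} and Corollary \ref{cor:price}). Thus \eqref{eq:goal} is impossible, and it stays impossible if $2/3$ is replaced by any exponent below $1$. This holds even for independent binary outcomes whose means, like the subsequences, are announced in advance. The obstacle is not confined to very short subsequences: a bound of the form $\mathrm{polylog}(MT)\,|S|^{2/3}+\mathrm{poly}(M)$ is also impossible (Corollary \ref{cor:long}).

\paragraph{Calibration on All Intervals}
The collection of all time intervals has $\Theta(T^2)$ members, so the general bound would cost a power of $T$. We avoid this cost with a different algorithm, in which the coarse part of a prediction reacts quickly and its finer parts react slowly. For every $\kappa\in(0,1]$ it guarantees, with high probability against an adaptive adversary,
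$$\Cal(I)\le(\log T)^{O(1/\kappa)}\,|I|^{2/3+\kappa}\qquad\text{for every interval }I\subseteq[T]$$
(Theorem \ref{thm:intervals}). This is the calibration analogue of strongly adaptive regret. We do not claim that its exponent is optimal. Even for a single interval, the optimal exponent is smaller than $2/3$ \citep{DDFGKO25}.

\subsection{Related Work}

\paragraph{Calibration and Multicalibration}
\citet{FV98} showed that adversarial calibration is possible, and \citet{Foster99} gave a forecaster that randomizes between two adjacent grid points. \citet{QV21} and \citet{DDFGKO25} study the optimal rate on one sequence. \citet{Lehrer01} and \citet{SSV03} proved that one forecaster can be asymptotically calibrated on countably many subsequences; our question is a quantitative form of theirs.

\citet{HKRR18} introduced multicalibration, and \citet{GJNPR22} gave efficient online algorithms. \citet{NRRX23} and \citet{GMS25} obtain the rate $\tilde O(T^{2/3})$. The guarantees of \citet{BGJNRR22}, \citet{HJZ23} and \citet{NRRX23} improve on small groups, but at a resolution that is common to all groups.

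\citet{CLNR26} proved the $\tilde\Omega(T^{2/3})$ lower bound. Our lower bound follows their plan: the context reveals the mean of the outcome, predictions near that mean suffer from noise, and predictions far from it are detected by groups that simulate a sign test. We apply the two halves of this argument to subsequences of very different lengths, which produces the polynomial dependence on $M$.

\paragraph{Guarantees on Subsequences}
Regret bounds that scale with the length of a subsequence come from sleeping experts \citep{BM07,GSE14,LS15}, and \citet{BL20} applied them to overlapping groups. \citet{DGS15} introduced strongly adaptive regret for intervals. \citet{BLR25a,BLR25b} give swap regret bounds on subsequences and intervals for specified agents with finitely many actions. There the conditioning events are determined by the agents' actions, so no resolution has to be chosen.

Our attribution argument comes from Section 5 of \citet{BLR25a}, with two changes. They choose from the union of the active candidate sets, and we choose from the intersection. They may assign responsibility arbitrarily, whereas we need the youngest subsequence in order to obtain a bound in terms of $|S|$ alone. Our interval algorithm draws on two further ideas: refining one forecast by another conditional on it \citep{FH23}, and stacking learners that update on separated time scales \citep{DDFG24,PR24}.

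\section{Model and Preliminaries} \label{sec:preliminaries}

Let $\cS$ be an indexed collection of $M$ subsequences. We identify each with the set of rounds on which it is active, and write $\cS_t=\{S\in\cS:t\in S\}$. Each round $t$ proceeds as follows:
\begin{enumerate}[(1)]
\item Based on the history, including all past predictions, the adversary chooses $\cS_t$ and an outcome $y_t\in[0,1]$. It reveals $\cS_t$.
\item The forecaster chooses a distribution on $[0,1]$ and samples $p_t$ from it with fresh randomness.
\item The outcome $y_t$ is revealed.
\end{enumerate}
This includes subsequences defined by any function of the round and of an observed context.

\begin{definition}[Calibration Error over a Subsequence]
For a finite set of rounds $S$, let $\Cal(S)=\sum_v\big|\sum_{t\in S}\1[p_t=v](y_t-v)\big|$, where the sum is over the values predicted during $S$.
\end{definition}

By the triangle inequality, $\Cal(S)\le|S|$, and $\Cal(S\cup S')\le\Cal(S)+\Cal(S')$ for disjoint $S,S'$. For an integer $m\ge1$ we write $G(m)=\{0,1/m,\ldots,1\}$.

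Both of our algorithms use a deterministic subroutine, \textsc{Two-Point}, which controls conditional bias on a grid that may change over time. It is given a countable set of \emph{tests}. A test $e$ has a value $v_e\in[0,1]$, a sign $\sigma_e\in\{\pm1\}$, a rate $\lambda_e\in(0,1/4]$ and a prior weight $\pi_e>0$, with $\sum_e\pi_e\le1$. At step $t$, the subroutine receives an integer $m_t\ge1$ and a finite set $E_t$ of awake tests. It outputs a distribution $\theta_t$ on $G(m_t)$, and we set $\theta_t(v)=0$ for $v\notin G(m_t)$. It then receives a weight $w_t\in[0,1]$ and an outcome $y_t\in[0,1]$, both of which may depend on $\theta_t$.

\begin{lemma}\label{lem:twopoint}
Every distribution $\theta_t$ output by \textsc{Two-Point} is supported on at most two points. For every test $e$ and every $\tau$,
$$\sum_{t\le\tau:\,e\in E_t}w_t\theta_t(v_e)\,\sigma_e(y_t-v_e)\le\sum_{t\le\tau:\,e\in E_t}w_t\theta_t(v_e)\Big(\frac1{m_t}+4\lambda_e\Big)+\frac{\ln(1/\pi_e)}{\lambda_e}.$$
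\end{lemma}

The subroutine is assembled from standard parts. Appendix \ref{app:twopoint} states it and proves the lemma.

\section{Attribution-Based Grids and Cumulative Rounding Bounds} \label{sec:attribution}

Fix $\beta\in(0,1/3]$ and $\delta\in(0,1)$. Our target for a subsequence of length $n\ge1$ is a constant multiple of
$$\Gamma(n)=M^{\beta^2}n^{1-\beta}\ln^\beta(12Mn^2/\delta).$$
Let $n_t(S)=|S\cap[t]|$. A round $t\in S$ belongs to \emph{epoch} $k_t(S)=\lfloor\log_2n_t(S)\rfloor$ of $S$, so epoch $k$ has at most $2^k$ rounds. For $k\ge0$ define
$$L_k=\ln\frac{12M4^k}{\delta},\qquad z_k=\frac{M^\beta L_k}{2^k},\qquad m(k)=\min\big\{2^j: j\in\mathbb{Z}_{\ge0},\ 2^j\ge M^\beta z_k^{-\beta}\big\}.$$
During epoch $k$, a subsequence aims for average error of order $z_k^\beta$ and proposes the grid $G(m(k))$. This grid is finer than its own target requires, by a factor of $M^\beta$. The extra precision is for the benefit of longer subsequences that share its rounds.

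\begin{algorithm}[H]
\For{$t=1,2,\ldots$}{
Observe $\cS_t$ and update the counts $n_t(S)$\;
\eIf{$\cS_t=\emptyset$}{Let $m_t=1$\;}{
Choose a responsible subsequence $r_t\in\arg\min_{S\in\cS_t}n_t(S)$\;
Let $m_t=m(k_t(r_t))$\;}
Use the grid $G(m_t)$ on round $t$\;
}
\caption{Attribution-Based Choice of Grids}
\label{alg:grids}
\end{algorithm}

We first check that the chosen grid lies in the grid proposed by every active subsequence.

\begin{proposition}\label{prop:nested}
For every $t$ and every $S\in\cS_t$, we have $G(m_t)\subseteq G(m(k_t(S)))$.
\end{proposition}
\begin{proof}
Since $L_{k+1}=L_k+\ln4<2L_k$, the sequence $z_k$ is decreasing. Hence $m(k)$ is a nondecreasing sequence of powers of two, and the grids $G(m(k))$ are nested. The choice of $r_t$ gives $k_t(r_t)\le k_t(S)$.
\end{proof}

A subsequence may therefore be given coarser grids than it asked for. The next theorem bounds the total cost. It depends only on the attribution rule, so it holds whatever predictions are made.

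\begin{theorem}\label{thm:rounding}
Under Algorithm \ref{alg:grids}, for every $S\in\cS$ and every $\tau$ with $n=n_\tau(S)\ge1$,
$$\sum_{t\in S\cap[\tau]}\frac1{m_t}\le2\,\Gamma(n).$$
\end{theorem}
\begin{proof}
Let $L=\ln(12Mn^2/\delta)$. Fix $t\in S\cap[\tau]$ and let $k=k_t(r_t)$. We have $2^k\le n_t(r_t)\le n$, so $L_k\le L$. We also have $2^k>n_t(r_t)/2$. Therefore
$$\frac1{m_t}\le M^{-\beta}z_k^\beta\le M^{-\beta}(2M^\beta L)^\beta\,n_t(r_t)^{-\beta}.$$
Now partition the rounds of $S\cap[\tau]$ by their responsible subsequence. Let $a_{S'}$ be the number attributed to $S'$, so that $\sum_{S'}a_{S'}=n$. On the $j$-th round attributed to $S'$ we have $n_t(S')\ge j$. By concavity of $a\mapsto a^{1-\beta}$,
$$\sum_{t\in S\cap[\tau]}n_t(r_t)^{-\beta}\le\sum_{S'\in\cS}\sum_{j=1}^{a_{S'}}j^{-\beta}\le\frac1{1-\beta}\sum_{S'\in\cS}a_{S'}^{1-\beta}\le\frac32M^\beta n^{1-\beta}.$$
The two displays give the bound $\frac32\cdot2^\beta\,\Gamma(n)\le2\Gamma(n)$.
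\end{proof}

\section{Conditionally Unbiased Predictions and Calibration Bounds} \label{sec:upper}

We now choose predictions from the grids of Algorithm \ref{alg:grids}. Call epoch $k$ \emph{monitored} if $z_k\le1$. For such an epoch $M^\beta z_k^{-\beta}\ge1$, and so
\begin{equation}\label{eq:gridsize}
m(k)+1\le3M^\beta z_k^{-\beta}\le3M^\beta/z_k\le3\cdot2^k.
\end{equation}
We create one test $(S,k,v,\sigma)$ for every subsequence $S$, monitored epoch $k$, value $v\in G(m(k))$ and sign $\sigma$. It has rate $\lambda_k=z_k^\beta/4$ and prior weight $1/(12M4^k)$, and it is awake exactly on the rounds of epoch $k$ of $S$. By \eqref{eq:gridsize}, the prior weights sum to at most $\sum_{k\ge0}2^{-k-1}=1$.

\begin{algorithm}[H]
\For{$t=1,2,\ldots$}{
Observe $\cS_t$ and obtain $m_t$ from Algorithm \ref{alg:grids}\;
Pass $m_t$ and the awake tests to \textsc{Two-Point}, and receive $\theta_t$\;
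Predict $p_t\sim\theta_t$\;
Observe $y_t$ and pass it to \textsc{Two-Point} with weight $w_t=1$\;
}
\caption{Multicalibration at the Scale of Every Subsequence}
\label{alg:main}
\end{algorithm}

Round $t$ takes time linear in the number of awake tests and grid points, which is polynomial in $M$ and $t$.

\begin{theorem}\label{thm:upper}
Fix $\beta\in(0,1/3]$ and $\delta\in(0,1)$. Against any adversary, with probability at least $1-\delta$, Algorithm \ref{alg:main} satisfies the following for every $S\in\cS$ and every $\tau$ with $n=n_\tau(S)\ge1$:
$$\Cal(S\cap[\tau])\le75\,M^{\beta^2}n^{1-\beta}\ln^\beta(12Mn^2/\delta).$$
\end{theorem}

We first bound the error within one epoch. Let $S_{k,\tau}$ be the set of rounds in epoch $k$ of $S$ up to time $\tau$.

\begin{lemma}\label{lem:epoch}
With probability at least $1-\delta$, for all $S$, $k$ and $\tau$,
$$\Cal(S_{k,\tau})\le\sum_{t\in S_{k,\tau}}\frac1{m_t}+26\cdot2^kz_k^\beta.$$
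\end{lemma}
\begin{proof}
If $z_k>1$, the claim follows from $\Cal(S_{k,\tau})\le2^k$. So consider monitored epochs. For a test $e=(S,k,v,\sigma)$, let
$$X_t=\1[e\in E_t]\,\big(\1[p_t=v]-\theta_t(v)\big)\,\sigma(y_t-v).$$
We have $|X_t|\le1$. Conditional on everything that precedes the draw of $p_t$, including $y_t$, the variable $X_t$ has mean zero and variance at most $\1[e\in E_t]\theta_t(v)$. Apply Lemma \ref{lem:freedman} (Appendix \ref{app:concentration}) with rate $\lambda_k$ and failure probability $\pi_e\delta$, and take a union bound over tests. Since $\ln(1/(\pi_e\delta))=L_k$, adding the bound of Lemma \ref{lem:twopoint} gives, for all tests and all $\tau$,
$$\sigma\sum_{t\in S_{k,\tau}}\1[p_t=v](y_t-v)\le\sum_{t\in S_{k,\tau}}\theta_t(v)\Big(\frac1{m_t}+5\lambda_k\Big)+\frac{2L_k}{\lambda_k}.$$
By Proposition \ref{prop:nested}, every prediction made during $S_{k,\tau}$ lies in $G(m(k))$. Maximizing over $\sigma$, summing over $v$, and using \eqref{eq:gridsize}, we obtain
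\begin{align*}
\Cal(S_{k,\tau})-\sum_{t\in S_{k,\tau}}\frac1{m_t}
&\le5\lambda_k2^k+\frac{2L_k(m(k)+1)}{\lambda_k}\\
&\le\tfrac54\,2^kz_k^\beta+24M^\beta L_kz_k^{-2\beta}
=\tfrac54\,2^kz_k^\beta+24\cdot2^kz_k^{1-2\beta}.
\end{align*}
Finally, $z_k^{1-2\beta}\le z_k^\beta$ because $z_k\le1$ and $\beta\le1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The set $S\cap[\tau]$ is the disjoint union of the sets $S_{k,\tau}$ with $2^k\le n$. For these epochs $L_k\le\ln(12Mn^2/\delta)$, so
$$\sum_{k:\,2^k\le n}2^kz_k^\beta=\sum_{k:\,2^k\le n}(M^\beta L_k)^\beta\,2^{k(1-\beta)}\le\frac{\Gamma(n)}{1-2^{-2/3}}\le2.8\,\Gamma(n).$$
Summing Lemma \ref{lem:epoch} over epochs and applying Theorem \ref{thm:rounding} gives $\Cal(S\cap[\tau])\le(2+26\cdot2.8)\Gamma(n)\le75\,\Gamma(n)$.
\end{proof}

\section{Lower Bounds for Intersecting Subsequences} \label{sec:lower}

We next show that the conflict over resolution affects every forecaster, whether or not it uses grids.

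\paragraph{The Instance}
Let $m=2^d\ge16$, let $n$ be a positive multiple of $m$ with $n\le m^3/256$, and let $H\ge1$. Split $T=Hn$ rounds into consecutive \emph{blocks} $I_1,\ldots,I_H$ of length $n$. Round $t$ has \emph{type} $i_t=t\bmod m\in\{0,\ldots,m-1\}$. The outcomes are independent, with
$$y_t\sim\mathrm{Bernoulli}(q_{i_t}),\qquad q_i=\frac14+\frac{i}{2m}.$$
The collection $\cS$ consists of the $H$ blocks and $64d^3$ \emph{type groups}. The type groups are the sets $S_j^\pm=\{t:f_j(i_t)=\pm1\}$, for the functions $f_j$ in the following lemma.

\begin{lemma}\label{lem:features}
Let $J=32d^3$. There are functions $f_j,g_j:\{0,\ldots,m-1\}\to\{\pm1\}$, $j\in[J]$, such that $\omega(a,b)=\frac1J\sum_{j}g_j(a)f_j(b)$ satisfies
$$\omega(a,a)=0\ \text{ for all }a,\qquad\omega(a,b)\sign(b-a)\ge\frac1{2d}\ \text{ for all }a\ne b.$$
\end{lemma}
\begin{proof}
Write types as $d$-bit strings, most significant bit first. Let $a_{\le\ell}$ be the first $\ell$ bits of $a$, and let $a^{(\ell)}$ be $a_{\le\ell}$ with its last bit flipped. Draw $\ell$ uniformly from $[d]$, draw a uniformly random function $\chi:\{0,1\}^\ell\to\{\pm1\}$, and set
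$$f(b)=\chi(b_{\le\ell}),\qquad g(a)=(-1)^{a_\ell}\chi(a^{(\ell)}).$$
For $a\ne b$, we have $b_{\le\ell}=a^{(\ell)}$ exactly when $\ell$ is the first position at which they differ. In that case $(-1)^{a_\ell}=\sign(b-a)$. Hence $\E[g(a)f(b)]=\sign(b-a)/d$.

Define $(f',g')$ in the same way from $\ell$ and $\chi'$, where $\chi'$ is $\chi$ negated on the strings ending in $1$. The pair $(f',g')$ has the same distribution as $(f,g)$, and $g'(a)f'(a)=-g(a)f(a)$ for every $a$.

Make $16d^3$ independent draws and include both pairs from each. Then $\omega(a,a)=0$. For $a\ne b$, the quantity $\omega(a,b)$ is an average of $16d^3$ independent variables in $[-1,1]$. By Hoeffding's inequality, it is farther than $1/(2d)$ from its mean with probability at most $2e^{-2d}$. Since $4^d\cdot2e^{-2d}<1$, some realization works for all $a\ne b$.
\end{proof}

\begin{theorem}\label{thm:lower}
On this instance, every forecaster satisfies at least one of the following:
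\begin{enumerate}[(i)]
\item some block $I$ has $\E[\Cal(I)]\ge\sqrt{mn}/16$;
\item some type group $S$ has $\E[\Cal(S)]\ge T/(2^{13}md)$.
\end{enumerate}
\end{theorem}

For $v\in[0,1]$, let $\iota(v)$ be the type whose mean is nearest to $v$, with ties broken downward. Call round $t$ \emph{stray} if $\iota(p_t)\ne i_t$. On a stray round, $|q_{i_t}-p_t|\ge1/(4m)$, and $q_{i_t}-p_t$ has the sign of $i_t-\iota(p_t)$. For a set of rounds $I$, define
$$D(I)=\E\Big[\sum_{t\in I}\1[t\text{ is stray}]\,|q_{i_t}-p_t|\Big].$$
The next two lemmas show that the type groups need $D$ to be small, while the blocks need it to be large.

\begin{lemma}\label{lem:large}
Some type group $S$ has $\E[\Cal(S)]\ge D([T])/(4d)$.
\end{lemma}
\begin{proof}
Grouping the rounds by predicted value gives
\begin{align*}
\sum_{t=1}^T\omega(\iota(p_t),i_t)(y_t-p_t)
&=\frac1J\sum_{j}\sum_vg_j(\iota(v))\sum_{t:\,p_t=v}f_j(i_t)(y_t-v)\\
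&\le\frac1J\sum_j\big(\Cal(S_j^+)+\Cal(S_j^-)\big).
\end{align*}
Since $y_t$ is independent of $p_t$, we may replace $y_t$ by $q_{i_t}$ in the expectation of the left-hand side. By Lemma \ref{lem:features}, a round that is not stray then contributes zero, and a stray round contributes at least $|q_{i_t}-p_t|/(2d)$. So the right-hand side has expectation at least $D([T])/(2d)$.
\end{proof}

\begin{lemma}\label{lem:small}
Every block $I$ satisfies
$$\E[\Cal(I)]\ge\frac{\sqrt{mn}}8-m\sqrt{2D(I)}-D(I)-\frac n{4m}.$$
\end{lemma}
\begin{proof}
Let $\xi_t=y_t-q_{i_t}$. For $1\le i\le m-2$, define
$$Z_i=\sum_{t\in I}\1[i_t=i]\,\xi_t,\quad
N_i=\sum_{t\in I}\big(\1[\iota(p_t)=i]-\1[i_t=i]\big)\xi_t,\quad
R_i=\sum_{t\in I}\1[\iota(p_t)=i](q_{i_t}-p_t).$$
Merging all predicted values with the same nearest type, the triangle inequality gives
$$\Cal(I)\ge\sum_{i=1}^{m-2}|Z_i+N_i+R_i|\ge\sum_{i=1}^{m-2}\big(|Z_i|-|N_i|-|R_i|\big).$$

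The variable $Z_i$ is a sum of $n/m$ independent centered Bernoulli variables with a common variance $s\in[3/16,1/4]$. Each has fourth moment $s(1-3s)\le3s^2$, so $\E Z_i^4\le3(\E Z_i^2)^2$. By H\"older's inequality,
$$\E|Z_i|\ge\frac{(\E Z_i^2)^{3/2}}{(\E Z_i^4)^{1/2}}\ge\sqrt{\frac{sn}{3m}}\ge\frac14\sqrt{\frac nm}.$$
As $m-2\ge m/2$, we get $\sum_i\E|Z_i|\ge\sqrt{mn}/8$.

Each $N_i$ is a sum of martingale differences. Only stray rounds contribute, and each contributes to at most two indices $i$. The expected number of stray rounds in $I$ is at most $4mD(I)$. Hence $\sum_i\E N_i^2\le\frac14\cdot2\cdot4mD(I)$, and Cauchy--Schwarz gives $\sum_i\E|N_i|\le m\sqrt{2D(I)}$.

Finally, if $\iota(p_t)=i_t\in\{1,\ldots,m-2\}$ then $|q_{i_t}-p_t|\le1/(4m)$. Hence $\sum_i\E|R_i|\le D(I)+n/(4m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If every block has $D(I)>n/(2^{11}m)$, then $D([T])>T/(2^{11}m)$, and Lemma \ref{lem:large} gives (ii). Otherwise, fix a block with $D(I)\le n/(2^{11}m)$. Then $m\sqrt{2D(I)}\le\sqrt{mn}/32$. Since $n\le m^3/256$, we also have $D(I)+n/(4m)\le n/(2m)\le\sqrt{mn}/32$. Lemma \ref{lem:small} now gives (i).
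\end{proof}

Choosing the parameters shows that Theorem \ref{thm:upper} is tight for every $\beta$.

\begin{corollary}\label{cor:price}
Fix $\beta\in(0,1/3]$. For all sufficiently large $M$, there is an instance with $M$ subsequences and $T\le2M^{1+\beta}$ on which every forecaster has a nonempty subsequence $S$ with
$$\E[\Cal(S)]\ge\frac{M^{\beta^2}}{2^{15}\log_2M}\,|S|^{1-\beta}.$$
\end{corollary}
\begin{proof}
Let $n=m$ be the power of two in $[M^\beta,2M^\beta)$, and let $H=M-64d^3$. For large $M$ we have $m\ge16$, $d\le\log_2M$ and $H\ge M/2$, so $H^\beta\ge m/4$. In case (i), the error is at least $m^\beta|I|^{1-\beta}/16$. In case (ii), it is at least
$$\frac{H^\beta m^\beta}{2^{13}md}\,T^{1-\beta}\ge\frac{m^\beta}{2^{15}d}\,|S|^{1-\beta}.$$
In both cases we conclude using $m^\beta\ge M^{\beta^2}$.
\end{proof}

At the exponent $2/3$, the same factor is needed when the blocks are long.

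\begin{corollary}\label{cor:long}
Let $H\ge2^{12}$ and let $n\ge H^{1/3}$ be a power of two. There is an instance with at most $H+64\log_2^3n$ subsequences and $T=Hn$ on which every forecaster has a subsequence $S$ with
$$\E[\Cal(S)]\ge\frac{H^{1/9}}{2^{14}\log_2n}\,\max\{|S|,n\}^{2/3}.$$
\end{corollary}
\begin{proof}
Let $m$ be the least power of two that is at least $H^{2/9}n^{1/3}$. Then $16\le m\le n\le m^3/256$. In case (i), the error is at least $H^{1/9}n^{2/3}/16$. In case (ii), since $m\le2H^{2/9}n^{1/3}$, it is at least $H^{1/9}T^{2/3}/(2^{14}d)$.
\end{proof}

Taking $n$ to be about $H^c$ for a large constant $c$ excludes every bound of the form $\mathrm{polylog}(MT)\,|S|^{2/3}+\mathrm{poly}(M)$.

\begin{remark}
With $H=1$ and $n=m^3/256$, Theorem \ref{thm:lower} recovers the $\tilde\Omega(T^{2/3})$ bound of \citet{CLNR26}, here with $O(\log^3T)$ subsequences. So for $\beta>1/3$, no coefficient polynomial in $M$ is possible. Theorem \ref{thm:upper} therefore covers every sublinear power of $|S|$ that can be had at polynomial cost.
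\end{remark}

\section{Simultaneous Calibration on All Intervals} \label{sec:intervals}

The lower bound needed the type groups in order to detect coarse predictions. If all subsequences are intervals, a forecaster can use few values in each short window and correct their bias by moving them slowly. We carry this out on many time scales at once.

Fix $T\ge2$ and $\kappa\in(0,1]$. In this section $L=\ln(18T^2)$ and $\Lambda=320L$. Let $a_0=0$, and for $k\ge0$ define
$$a_{k+1}=a_k+\big\lceil\kappa a_k+\kappa^{-1}\log_2\Lambda\big\rceil,\qquad
\varepsilon_k=2^{-a_k},\qquad
b_k=\frac{8\varepsilon_k}{\varepsilon_{k+1}},\qquad
B_k=\frac{\Lambda^k}{\varepsilon_k^2}.$$
Let $K$ be the largest $k$ with $1/\varepsilon_k\le T^{1/3}$. We will use three consequences of these choices:
\begin{equation}\label{eq:scales}
\Lambda^k\le\varepsilon_k^{-\kappa},\qquad
2\le\frac{\varepsilon_k}{\varepsilon_{k+1}}\le2\Lambda^{1/\kappa}\varepsilon_k^{-\kappa},\qquad
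4^K\le4(\log_2T)^{2/\kappa}.
\end{equation}
The first two are immediate from the recursion. The third holds because, when $K\ge1$, we have $\log_2T\ge a_K\ge(1+\kappa)^{K-1}\ge2^{\kappa(K-1)}$.

\paragraph{The Tree}
We build a tree of depth $K$ in which each node $u$ has a center $c_u\in[0,1]$. The root has center $1/2$. A node $u$ of depth $k<K$ has range
$$J_u=[c_u-2\varepsilon_k,\ c_u+2\varepsilon_k]\cap[0,1].$$
Let $\phi_u$ be the increasing affine map from $J_u$ onto $[0,1]$. The node has one child for each $v\in G(b_k)$, with center $\phi_u^{-1}(v)$. There are at most $9^k/\varepsilon_k\le\varepsilon_k^{-1-\kappa}$ nodes of depth $k$, and hence at most $T$ leaves.

Each internal node of depth $k$ runs its own copy of \textsc{Two-Point} on the fixed grid $G(b_k)$. It has one test for each starting step $s\in[T]$, value $v\in G(b_k)$ and sign, and this test is awake from step $s$ onward. Every test has rate $1/(4b_k)$ and prior weight $e^{-L}$. These weights are valid because there are $2T(b_k+1)\le18T^2$ tests. One step of this copy corresponds to a \emph{batch} of consecutive rounds, as described in Algorithm \ref{alg:intervals}.

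\begin{algorithm}[H]
Every internal node $u$ opens a batch and obtains a distribution $\theta^u$ from its copy of \textsc{Two-Point}\;
\For{$t=1$ \KwTo $T$}{
Give the root mass $\mu_t(\mathrm{root})=1$, and split the mass $\mu_t(u)$ of each internal node $u$ among its children according to $\theta^u$\;
Draw a leaf $\ell_t$ with probabilities $\mu_t(\cdot)$, predict $p_t=c_{\ell_t}$, and observe $y_t$\;
\ForEach{internal node $u$, of depth $k$, whose open batch $W$ has mass $N=\sum_{s\in W}\mu_s(u)\ge B_k$}{
Let $\bar y=\frac1N\sum_{s\in W}\mu_s(u)y_s$\;
Pass weight $N/(2B_k)$ and outcome $\phi_u(\bar y)$ to the copy of \textsc{Two-Point} at $u$\;
Close the batch, open a new one, and obtain a new $\theta^u$\;
}
}
\caption{Calibration on All Intervals}
\label{alg:intervals}
\end{algorithm}

\begin{theorem}\label{thm:intervals}
Against any adversary, with probability at least $1-\delta$, Algorithm \ref{alg:intervals} satisfies the following for every interval $I\subseteq[T]$:
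$$\Cal(I)\le36\,\big(\Lambda\log_2^2T\big)^{1/\kappa}\,\ln(2T^3/\delta)\;|I|^{2(1+\kappa)/3}.$$
\end{theorem}

Write $\mu_W(u)=\sum_{t\in W}\mu_t(u)$. The batches of a node partition $[T]$ into intervals. At depth $k$ each batch has mass at most $B_k+1\le2B_k$, and each closed batch has mass at least $B_k$. We first show that the center of every node is accurate on every interval.

\begin{lemma}\label{lem:invariant}
For every node $u$ of depth $k$ and every interval $W\subseteq[T]$,
$$\Big|\sum_{t\in W}\mu_t(u)(y_t-c_u)\Big|\le\varepsilon_k\big(\mu_W(u)+B_k\big).$$
In particular, every closed batch of $u$ has $\bar y\in J_u$, so the algorithm is well defined.
\end{lemma}
\begin{proof}
The second claim follows from the first, because a closed batch has mass at least $B_k$. We prove the first by induction on $k$. It holds at the root since $\varepsilon_0=1$.

Suppose it holds for $u$, and let $u'$ be the child of $u$ corresponding to $v\in G(b_k)$. Split $W$ into a run of consecutive closed batches of $u$ and at most two end pieces, each contained in one batch. A closed batch, passed to \textsc{Two-Point} with weight $w$, contributes
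$$\sum_t\mu_t(u')(y_t-c_{u'})=2B_k|J_u|\cdot w\,\theta^u(v)\big(\phi_u(\bar y)-v\big),$$
and gives $u'$ mass $2B_kw\,\theta^u(v)$. Apply Lemma \ref{lem:twopoint} to the two tests with value $v$ that start at the first batch of the run. As $|J_u|\le4\varepsilon_k$, the contribution of the run is at most
$$\frac{8\varepsilon_k}{b_k}\,\mu_W(u')+32\,\varepsilon_kB_kb_kL$$
in absolute value.

On an end piece, $\theta^u(v)$ is constant and $u$ has mass at most $2B_k$. By the induction hypothesis and $|c_{u'}-c_u|\le2\varepsilon_k$, the piece contributes at most $3\varepsilon_kB_k+4\varepsilon_kB_k$ in absolute value. The claim for $u'$ now follows from $8\varepsilon_k/b_k=\varepsilon_{k+1}$ and
$$(32b_kL+14)\,\varepsilon_kB_k\le40\,b_kL\,\varepsilon_kB_k=\varepsilon_{k+1}B_{k+1}.$$
\end{proof}

Now fix an interval $I$ of length $n$, and let $k\le K$ be the largest index with $1/\varepsilon_k\le n^{1/3}$. Call a node $u$ \emph{visited} if $\mu_I(u)>0$. Let $V_j$ be the number of visited nodes of depth $j$, and put
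$$U=V_k+n/B_k.$$
The next lemma shows that the part of the tree below depth $k$ changes little during $I$.

\begin{lemma}\label{lem:fractional}
At most $4^KU$ leaves are visited, and
$$\sum_{\text{leaves }\ell}\Big|\sum_{t\in I}\mu_t(\ell)(y_t-c_\ell)\Big|\le5\varepsilon_kn+4^K\varepsilon_kB_kU.$$
\end{lemma}
\begin{proof}
For $k\le j<K$, let $P_j$ count the pairs consisting of a visited node of depth $j$ and one of its batches that meets $I$. Apart from the first and last, the batches of a node that meet $I$ are closed and contained in $I$. The nodes of depth $j$ have total mass $n$ on $I$, and $B_j\ge B_k$. Hence
$$P_j\le2V_j+n/B_k.$$
During one batch a node sends mass to at most two children, so $V_{j+1}\le2P_j$. By induction, $V_j+n/B_k\le4^{j-k}U$. This proves the first claim, and also gives $P_j\le2\cdot4^{j-k}U$.

For each visited node $u$ of depth $k$, cut $I$ at the ends of the batches of all visited internal nodes in the subtree of $u$, including $u$ itself. Summed over $u$, the number of pieces is at most
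$$V_k+\sum_{j=k}^{K-1}P_j\le4^KU.$$
Fix a piece $W$ of $u$. Every ancestor of a visited leaf is visited. So for the visited leaves $\ell$ below $u$ and for $t\in W$, we have $\mu_t(\ell)=Q(\ell)\mu_t(u)$, where the numbers $Q(\ell)\ge0$ do not depend on $t$ and sum to at most one. Moreover $|c_\ell-c_u|\le2\sum_{j\ge k}\varepsilon_j\le4\varepsilon_k$. Lemma \ref{lem:invariant} therefore gives
$$\sum_{\ell\text{ below }u}\Big|\sum_{t\in W}\mu_t(\ell)(y_t-c_\ell)\Big|\le\varepsilon_k\big(\mu_W(u)+B_k\big)+4\varepsilon_k\mu_W(u).$$
Summing over all $u$ and all pieces proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intervals}]
Let $L'=\ln(2T^3/\delta)\ge1$. For every interval $I$, leaf $\ell$ and sign $\sigma$, apply Lemma \ref{lem:freedman} to
$$X_t=\1[t\in I]\,\big(\1[\ell_t=\ell]-\mu_t(\ell)\big)\,\sigma(y_t-c_\ell)$$
with rate $\varepsilon_k$, where $k$ is determined by $n=|I|$ as above. There are at most $2T^3$ such triples. So with probability at least $1-\delta$, for all $I$ and $\ell$,
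$$\Big|\sum_{t\in I}\big(\1[\ell_t=\ell]-\mu_t(\ell)\big)(y_t-c_\ell)\Big|\le\varepsilon_k\mu_I(\ell)+\frac{L'}{\varepsilon_k}.$$
Only visited leaves are drawn during $I$, and merging leaves with equal centers can only reduce the error. Summing over visited leaves, and using Lemma \ref{lem:fractional} and $1/\varepsilon_k\le\varepsilon_kB_k$, we obtain
\begin{equation}\label{eq:total}
\Cal(I)\le6\varepsilon_kn+2L'\,4^K\big(\varepsilon_kB_kV_k+\varepsilon_kn\big).
\end{equation}
We have $1/\varepsilon_k\le n^{1/3}<1/\varepsilon_{k+1}$ and $V_k\le\varepsilon_k^{-1-\kappa}$. By \eqref{eq:scales},
$$\varepsilon_kB_kV_k\le\varepsilon_k^{-2-2\kappa}\le n^{2(1+\kappa)/3},\qquad
\varepsilon_kn\le2\Lambda^{1/\kappa}\varepsilon_k^{-\kappa}\varepsilon_{k+1}n\le2\Lambda^{1/\kappa}n^{(2+\kappa)/3}.$$
Substituting these bounds and $4^K\le4(\log_2T)^{2/\kappa}$ into \eqref{eq:total} proves the theorem.
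\end{proof}

Choosing $\kappa=\sqrt{\ln\ln T/\ln T}$ for large $T$ gives the exponent $2/3$ itself, at a subpolynomial cost.

\begin{corollary}
There is a forecaster that, with probability at least $1-1/T$, has
$$\Cal(I)\le|I|^{2/3}\exp\big(O(\sqrt{\ln T\ln\ln T})\big)\qquad\text{for every interval }I\subseteq[T].$$
\end{corollary}

\begin{remark}
Theorem \ref{thm:intervals} cannot be extended to cover even a few contextual groups. Apply Theorem \ref{thm:lower} with $n=m$ and $T$ a multiple of $m$. A forecaster whose expected error is below $m/16$ on every interval of length $m$ must have expected error at least $T/(2^{13}m\log_2m)$ on one of $64\log_2^3m$ fixed groups. So any interval guarantee of the form $\mathrm{polylog}(T)\,|I|^{1-\beta}$, with $\beta>0$, forces error $T/\mathrm{polylog}(T)$ on one of $O((\log\log T)^3)$ groups.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bastani et~al.(2022)]{BGJNRR22}
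O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. \emph{NeurIPS}, 2022.

\bibitem[Bechavod et~al.(2025a)]{BLR25a}
Y.~Bechavod, J.~Lu, and A.~Roth. Online omniprediction with long-term constraints. arXiv preprint, September 2025.

\bibitem[Bechavod et~al.(2025b)]{BLR25b}
Y.~Bechavod, J.~Lu, and A.~Roth. Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266, 2025.

\bibitem[Blum and Lykouris(2020)]{BL20}
A.~Blum and T.~Lykouris. Advancing subgroup fairness via sleeping experts. \emph{ITCS}, 2020.

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

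\bibitem[Collina et~al.(2026)]{CLNR26}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv preprint, 2026.

\bibitem[Dagan et~al.(2024)]{DDFG24}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. \emph{STOC}, 2024.

\bibitem[Dagan et~al.(2025)]{DDFGKO25}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. \emph{STOC}, 2025.

\bibitem[Daniely et~al.(2015)]{DGS15}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.

\bibitem[Foster(1999)]{Foster99}
D.~P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Foster and Hart(2023)]{FH23}
D.~P. Foster and S.~Hart. ``Calibeating'': Beating forecasters at their own game. \emph{Theoretical Economics}, 18, 2023.

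\bibitem[Foster and Vohra(1998)]{FV98}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85, 1998.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.

\bibitem[Ghuge et~al.(2025)]{GMS25}
R.~Ghuge, V.~Muthukumar, and S.~Singla. Improved and oracle-efficient online $\ell_1$-multicalibration. \emph{ICML}, 2025.

\bibitem[Gupta et~al.(2022)]{GJNPR22}
V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. \emph{ITCS}, 2022.

\bibitem[Haghtalab et~al.(2023)]{HJZ23}
N.~Haghtalab, M.~I. Jordan, and E.~Zhao. A unifying perspective on multi-calibration: Game dynamics for multi-objective learning. \emph{NeurIPS}, 2023.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR18}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

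\bibitem[Kleinberg et~al.(2023)]{KLST23}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. \emph{COLT}, 2023.

\bibitem[Lehrer(2001)]{Lehrer01}
E.~Lehrer. Any inspection is manipulable. \emph{Econometrica}, 69, 2001.

\bibitem[Luo and Schapire(2015)]{LS15}
H.~Luo and R.~E. Schapire. Achieving all with no parameters: AdaNormalHedge. \emph{COLT}, 2015.

\bibitem[Noarov et~al.(2023)]{NRRX23}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. arXiv preprint, 2023; \emph{ICML}, 2025.

\bibitem[Peng and Rubinstein(2024)]{PR24}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. \emph{STOC}, 2024.

\bibitem[Qiao and Valiant(2021)]{QV21}
M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. \emph{STOC}, 2021.

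\bibitem[Sandroni et~al.(2003)]{SSV03}
A.~Sandroni, R.~Smorodinsky, and R.~V. Vohra. Calibration with many checking rules. \emph{Mathematics of Operations Research}, 28, 2003.

\end{thebibliography}

\appendix

\section{The Two-Point Prediction Algorithm} \label{app:twopoint}

The subroutine combines the randomization between adjacent grid points of \citet{Foster99} and \citet{GJNPR22} with the multiplicative update of \citet{CMS07}. Each test has its own rate, as in \citet{GSE14}.

\begin{algorithm}[H]
Initialize $W_e=\pi_e$ for every test $e$\;
\For{$t=1,2,\ldots$}{
Receive $m_t$ and $E_t$, and let $F(v)=\sum_{e\in E_t:\,v_e=v}\sigma_e\lambda_eW_e$ for $v\in G(m_t)$\;
\uIf{$F(0)\le0$}{Output the point mass at $0$\;}
\uElseIf{$F(1)\ge0$}{Output the point mass at $1$\;}
\Else{
Find adjacent $v<v'$ in $G(m_t)$ with $F(v)>0\ge F(v')$\;
Output the distribution $\theta_t$ on $\{v,v'\}$ with $\theta_t(v)F(v)+\theta_t(v')F(v')=0$\;}
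Receive $w_t$ and $y_t$\;
For each $e\in E_t$, multiply $W_e$ by $1+x_{t,e}$, where $x_{t,e}=\lambda_ew_t\theta_t(v_e)\big(\sigma_e(y_t-v_e)-1/m_t\big)$\;
}
\caption{\textsc{Two-Point}}
\end{algorithm}

\begin{proof}[Proof of Lemma \ref{lem:twopoint}]
We have $|x_{t,e}|\le2\lambda_ew_t\theta_t(v_e)\le1/2$, so all weights stay positive. At step $t$, let $A(v)=\sum_{e\in E_t:\,v_e=v}\lambda_eW_e\ge|F(v)|$. The total weight changes by
$$w_t\sum_{v}\theta_t(v)F(v)(y_t-v)-\frac{w_t}{m_t}\sum_v\theta_t(v)A(v).$$
In the first two cases of the algorithm, the first sum is nonpositive. In the third case it equals $\theta_t(v)F(v)(v'-v)\le\theta_t(v)A(v)/m_t$, for the selected pair $v<v'$. So the total weight never increases, and $W_e\le1$ at all times.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, summing over the steps $t\le\tau$ on which $e$ is awake gives
$$\ln\frac1{\pi_e}\ge\sum_t\big(x_{t,e}-x_{t,e}^2\big)\ge\sum_t\big(x_{t,e}-4\lambda_e^2w_t\theta_t(v_e)\big).$$
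Dividing by $\lambda_e$ and rearranging proves the lemma.
\end{proof}

\section{A Martingale Inequality} \label{app:concentration}

We use the following standard form of Freedman's inequality.

\begin{lemma}\label{lem:freedman}
Let $X_1,X_2,\ldots$ be martingale differences with $|X_t|\le1$ and conditional variances $s_t$. Fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $\tau$,
$$\sum_{t\le\tau}X_t\le\lambda\sum_{t\le\tau}s_t+\frac{\ln(1/\delta)}{\lambda}.$$
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\big(\sum_{t\le\tau}(\lambda X_t-\lambda^2s_t)\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, the probability that it ever reaches $1/\delta$ is at most $\delta$.
\end{proof}

\end{document}
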